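# Tight Limits on Certifying Robustness against Disturbances in Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuating injections make it important to know how large a disturbance a grid can absorb. The small-gain certificate of Lee, Aolaritei, Vu and Turitsyn bounds this margin from below by convex optimization. We determine how much can be gained, in the worst case, by replacing it. The setting is the lossless swing model with frequency limits and with line angles limited to $\pi$. Let $\Gamma\ge1$ bound the peak gain from the line nonlinearities to the line angles and the normalized frequencies, and let $\sigma<\pi/2$ bound the equilibrium line angles. The certificate is always within a factor $36(\Gamma^{3/2}+\sigma\Gamma^2)$ of the true margin. For every $\sigma$ and every $\Gamma$ above an absolute constant, this factor is optimal up to an absolute constant in two senses. No certificate that is jointly convex in the disturbance and angle bounds, and is exact at zero disturbance, does better. Unless P = NP, no polynomial-time algorithm does better either.

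## I. Introduction

A secure grid has to keep its machines synchronized and their frequencies within limits under every disturbance of a given magnitude. Such disturbances cannot all be simulated. Lee, Aolaritei, Vu and Turitsyn [1] therefore wrote the swing equations as a Lur'e system and derived a convex small-gain condition that certifies a disturbance bound. In their single-machine study, this bound is close to the one observed in simulation. The condition discards all information about the signs and timing of the nonlinear terms, so one might expect a finer analysis to be much more accurate on difficult networks.

Related work falls into three groups. The first gives other sufficient conditions, based on input-to-state stability [2], on the largest frequency deviation [3], or on energy barriers after a step [4]. For the static problem, the error of linearization is controlled in [5], [6], and the cutset projection of [5] is the static counterpart of our loop gain. The second group proves NP-hardness of power flow feasibility [7], [8]. The third concerns uncertain linear systems. There, the real structured singular value is NP-hard to approximate [9], the complex one has an unbounded gap to its convex bound [10], and matrix cube theorems bound the loss of certain relaxations [11]. We know of no earlier approximation guarantee for the certificate of [1], and of no matching upper and lower bounds for approximating the margin it estimates.

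In this paper, we show that the worst-case ratio of [1] is already the best attainable as a function of the loop gain $\Gamma$ and the loading $\sigma$. With the model and limits of Section II, put
$$K=K(\Gamma,\sigma)=\Gamma^{3/2}+\sigma\Gamma^2 .$$
There are three contributions. First, the certificate loses at most a factor $36K$, whatever the size, topology and machine parameters of the grid (Theorem 1). Second, for each fixed $\sigma$ and each fixed sufficiently large $\Gamma$, approximating the margin within $c_0K$ is NP-hard, where $c_0>0$ is absolute (Theorem 2). One generator suffices, and the harmful disturbance is a step. Third, with no complexity assumption, there is a grid on which every convex certificate in the sense of Definition 2 loses a factor $c_0K$ (Theorem 3).

The upper bound is short, and most of the paper concerns the lower bounds. They use three ideas from elsewhere. Bienstock and Verma [7] isolate the nonlinearity of the sine by comparing paths of different lengths. Scellier and Mishra [12] make a resistive circuit act as a feedforward one, using paired nodes and geometrically decreasing conductances. The source of hardness is Håstad's theorem on linear equations [13]. The new difficulty is to make a passive grid respond fully to an input of size $1/K$, survive all inputs of size $1$, and still have loop gain $O(\Gamma)$.

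Section II states the model and the problem, and Section III collects preliminary lemmas. Section IV proves the guarantee. Section V constructs the worst-case grids, Section VI derives the lower bounds, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Power System Model

The grid is a connected graph with $\ell\ge1$ lines and incidence matrix $E$. The rows of $E$ split into generator rows $E_G$ and load rows $E_L$. Let $\delta^*$ be the equilibrium angles and $\varphi^*=E^T\delta^*$. Write $\theta=\delta-\delta^*$, $z=E^T\theta$, $y=\dot\theta_G$, and
$$S_\varphi(x)=\sin(\varphi+x)-\sin\varphi .$$
In deviation variables, the model of [1] is
$$
\begin{aligned}
M\ddot\theta_G+D_G\dot\theta_G+E_G\Phi f&=p,\\
D_L\dot\theta_L+E_L\Phi f&=u_L,\\
T\dot p+p+R^{-1}\dot\theta_G&=u_G,
\end{aligned}\tag{1}
$$
with $f_e=S_{\varphi^*_e}(z_e)$ and zero initial state. The matrices $M,D_G,D_L,T,R,\Phi$ are positive and diagonal. We call $\Phi_{ee}$ the capacity of line $e$. Disturbances $u$ are measurable, and vector inequalities are entrywise.

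### B. Lur'e System Representation

Write $f_e=z_e\cos\varphi_e^*+v_e$. Treating $v$ as a free input turns (1) into a linear system, the *linear block*. For $i\in\{y,z\}$ and $j\in\{u,v\}$, let $\gamma_{i,j}$ be the matrix of $\mathcal L_1$ norms of its impulse responses from $j$ to $i$.

In the nonlinear system, $|z_e|\le\bar z_e\le\pi-|\varphi_e^*|$ implies
$$|v_e|\le\bar\psi_e(\bar z):=(\bar z_e-\sin\bar z_e)\cos\varphi^*_e+(1-\cos\bar z_e)\sin|\varphi^*_e| .$$
Fix a nonzero disturbance pattern $c\ge0$ and frequency limits $\bar y>0$. Along the direction $c$, the conditions of [1] on $\mu\ge0$ and $0\le\bar z\le\pi-|\varphi^*|$ read
$$\mu\gamma_{z,u}c+\gamma_{z,v}\bar\psi(\bar z)<\bar z,\qquad
\mu\gamma_{y,u}c+\gamma_{y,v}\bar\psi(\bar z)\le\bar y.\tag{2}$$
They define a convex set, and they ensure $|z|\le\bar z$ and $|y|\le\bar y$ whenever $|u|\le\mu c$ [1, Theorem 3 and Proposition 1]. Let $\mu_{\rm sg}$ be the supremum of the feasible $\mu$.

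### C. Problem Formulation

The *margin* $\mu^*$ is the supremum of all $\mu$ such that every disturbance with $|u|\le\mu c$ keeps $|\varphi^*+z|\le\pi$ and $|y|\le\bar y$ for all time. The angle limit is the one under which (2) is convex. Clearly $\mu_{\rm sg}\le\mu^*$.

**Definition 1.** For $\Gamma\ge1$ and $0\le\sigma<\pi/2$, the class $\mathcal P(\Gamma,\sigma)$ consists of the instances with
$$\|\gamma_{z,v}\|_\infty\le\Gamma,\qquad\|\mathrm{diag}(\bar y)^{-1}\gamma_{y,v}\|_\infty\le\Gamma,\qquad\|\varphi^*\|_\infty\le\sigma .$$
We say that they have *loop gain* at most $\Gamma$ and *loading* at most $\sigma$.

For algorithmic statements, an instance consists of the graph, the matrices in (1), and $\delta^*,c,\bar y$. The nominal injections are those that make $\delta^*$ an equilibrium. All data are rational, with numerators and denominators written in unary, so hardness is in the strong sense. An algorithm has *ratio* $\kappa$ if its output satisfies $\hat\mu\le\mu^*\le\kappa\hat\mu$.

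**Problem formulation.** Find the worst value of $\mu^*/\mu_{\rm sg}$ on $\mathcal P(\Gamma,\sigma)$, and the best ratio that a polynomial-time algorithm can achieve on this class.

## III. Definitions and Preliminaries

All constants implied by $O(\cdot)$ are absolute. Throughout, $r=10^{-3}$.

**Definition 2.** A *convex certificate* for an instance is a convex set $\mathcal C\subset[0,\infty)\times[0,2\pi]^\ell$ such that:

1. its closure contains the origin, so it is exact at zero disturbance;
2. $(\mu,\bar z)\in\mathcal C$ and $|u|\le\mu c$ imply $|z|\le\bar z$.

Its *value* is the supremum of $\mu$ over $\mathcal C$.

The set (2) is an example, since it contains $(0,\rho\mathbf 1)$ for all small $\rho>0$. Convex programs with auxiliary variables are covered by projection.

A *corridor* of length $L$ and capacity $w$ is a path on buses $0,\dots,L$. Its lines all have capacity $w$ and a common equilibrium angle of modulus at most $1/10$. Its interior buses are undisturbed loads of degree two with damping $d$. We put $z_k=\theta_{k-1}-\theta_k$, and a hat denotes the average over the $L$ lines. Thus $\hat z=(\theta_0-\theta_L)/L$.

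**Lemma 1.** Suppose that $\theta_0$ and $\theta_L$ are $\lambda$-Lipschitz on $[0,t_1]$. Then the following hold on this interval.

(i) In the nonlinear system, if all $|z_k|\le1/10$, then $|z_k-\hat z|\le2Ld\lambda/w$.

(ii) In the linear block with $|v|\le1$, we have $|z_k-\hat z|\le2Ld\lambda/w+O(\log 2L)$.

(iii) In the linear block, each of $f_1$ and $f_L$ has the form $\hat f+O(Ld\lambda/w)+\dot\Theta$, where $\Theta(0)=0$ and $|\Theta|\le L^2(d/w)\max_k|z_k|$.

*Proof.* The interior equations are $d\dot\theta_k=w(f_k-f_{k+1})$.

(i) Differentiation gives
$$d\ddot\theta_k=wc_k(\dot\theta_{k-1}-\dot\theta_k)+wc_{k+1}(\dot\theta_{k+1}-\dot\theta_k),$$
where the cosines $c_k$ are at least $1/2$. The maximum principle for frequencies (compare [3, Lemma 2]) yields $|\dot\theta_k|\le\lambda$. Hence $|z_k-z_{k+1}|\le2|f_k-f_{k+1}|\le2d\lambda/w$.

(ii) The response to the motion of the ends is bounded as in (i). With the ends fixed, $\dot z=-(w/d)\mathcal Lf$, where $\mathcal L$ is the Laplacian of a path on $L$ vertices. The response to $v$ is therefore at most $2\int_0^\infty\|\mathcal Le^{-t\mathcal L}\|_\infty\,dt$.

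By reflection, the integrand is at most the $\ell_1$ norm of the second difference of the heat kernel on $\mathbb Z$. This kernel is the law of $X-X'$ for independent Poisson variables of mean $t$. The first difference of a Poisson law has norm $\mathbb E|1-X/t|\le t^{-1/2}$, so the integrand is at most $\min(4,1/t)$. By the spectral gap, it is also at most $4\sqrt L\,e^{-4t/L^2}$. Splitting the integral at $t=L^3$ gives $O(\log2L)$.

(iii) Summing the interior equations gives $f_L=\hat f-(d/w)\sum_{k<L}(k/L)\dot\theta_k$. Take $\Theta=-(d/w)\sum_{k<L}(k/L)(\theta_k-\theta_L)$. The other end is symmetric. ∎

**Lemma 2.** Let $\tau,\kappa>0$ and $x(0)=g(0)=\Theta(0)=0$.

(i) If $\tau\dot x=-S_\varphi(x)+g+\tilde g$ and $S_\varphi'(x)\ge1/2$, then $|S_\varphi(x)-g|\le\sup|\tilde g|+2\tau\sup|\dot g|$.

(ii) If $\tau\dot x=-\kappa x+\tilde g+\tau\dot\Theta$, then $|x|\le\sup|\tilde g|/\kappa+2\sup|\Theta|$.

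*Proof.* In (i), $\chi=S_\varphi(x)-g$ obeys $\tau\dot\chi=S'_\varphi(x)(\tilde g-\chi)-\tau\dot g$. In (ii), $\chi=x-\Theta$ obeys $\tau\dot\chi=-\kappa\chi+\tilde g-\kappa\Theta$. Scalar comparison gives both bounds. ∎

Doubling the length of a corridor halves its line angles. The resulting flow is described by
$$H(s)=2\sin\big(\tfrac12\arcsin s\big)=\sqrt{1+s}-\sqrt{1-s}=s+\tfrac18s^3+\tfrac7{128}s^5+\cdots .$$
The Taylor coefficients of $H$ are nonnegative, and those of degree at least four are at most $7/128$.

Consider a list of $\nu$ three-element sets $C\subset\{1,\dots,N\}$ with signs $\chi_C=\pm1$. Put
$$P(\zeta)=\frac1\nu\sum_C\chi_C\prod_{i\in C}\zeta_i,\qquad\|P\|=\max_{\zeta\in\{\pm1\}^N}P(\zeta).$$
Since $P$ is odd and multilinear, $|P|\le\|P\|$ on $[-1,1]^N$. We use Håstad's theorem [13, Theorem 5.4] in the following form: *for every fixed $\epsilon_0\in(0,1/2)$, it is NP-hard to distinguish $\|P\|\le\epsilon_0$ from $\|P\|\ge1/2$.*

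For nonempty $U\subseteq C$, let $\chi_{C,U}=(-1)^{3-|U|}\chi_C$. The grid will evaluate
$$Q(\zeta)=\frac1\nu\sum_{C,U}\chi_{C,U}\,H\Big(\sum_{i\in U}\zeta_i\Big),$$
which is $O(1)$-Lipschitz in the maximum norm on $[-0.1,0.1]^N$.

**Lemma 3.** We have $|Q|\le\|P\|$ on $[-r,r]^N$. If $\zeta^\circ\in\{\pm1\}^N$ has $P(\zeta^\circ)\ge1/2$, then $Q(\lambda\zeta^\circ)\ge\lambda^3/4$ for $0\le\lambda\le r$.

*Proof.* The alternating sum over $U$ keeps exactly the monomials that contain all three variables. Hence
$$Q(\zeta)=\sum_{i,j,k\ge1}h_{ijk}\tilde P(\zeta^i,\zeta^j,\zeta^k).$$
Here powers are entrywise, $\tilde P$ is the symmetric trilinear form of $P$, and $h_{ijk}\ge0$ are the coefficients of $H(s_1+s_2+s_3)$.

Polarization gives $|\tilde P|\le\frac92\|P\|$ on the unit cube. So $|Q|\le\frac92H(3r)\|P\|\le\|P\|$. Also $h_{111}=3/4$, which gives $Q(\lambda\zeta^\circ)\ge\frac38\lambda^3-(3\lambda)^5\ge\lambda^3/4$. ∎

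## IV. Conservatism Analysis

**Theorem 1.** Every instance in $\mathcal P(\Gamma,\sigma)$ satisfies $\mu_{\rm sg}\le\mu^*\le36K\mu_{\rm sg}$.

*Proof.* Put $\gamma_c=\max\{\|\gamma_{z,u}c\|_\infty,\ \|\mathrm{diag}(\bar y)^{-1}\gamma_{y,u}c\|_\infty\}$.

Let $\mu<\mu^*$ and $|u|\le\mu c$. Then $|z|<5$, and so $|v|<7$. The linear response to $u$ is the true response minus the linear response to $v$. Its angles and normalized frequencies are thus at most $5+7\Gamma$. Taking the supremum over $u$ gives $\mu^*\le12\Gamma/\gamma_c$.

Next take $\bar z=\rho\mathbf 1$ with $\rho=\Gamma/K=1/(\sqrt\Gamma+\sigma\Gamma)\le1$. Then
$$\Gamma\bar\psi_e(\bar z)\le\Gamma(\rho^3/6+\sigma\rho^2/2)\le2\rho/3 .$$
Both conditions in (2) hold when $\mu\gamma_c<\rho/3$. Therefore $\mu_{\rm sg}\ge\Gamma/(3K\gamma_c)$. ∎

**Proposition 1.** For fixed $\Gamma$ and $\sigma$, a value of $\mu$ that is feasible for (2) and has ratio $100K$ on $\mathcal P(\Gamma,\sigma)$ can be computed in polynomial time.

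*Proof.* By the preceding proof, it suffices to find a number in $[\gamma_c,2\gamma_c]$. Below, "poly" denotes a polynomial in the input length.

Let $W=\Phi\,\mathrm{diag}(\cos\varphi^*)$ and $D=\mathrm{diag}(D_G,D_L)$. In the unforced linear block, the energy $\frac12(z^TWz+y^TMy+p^TRTp)$ has derivative $-\dot\theta^TD\dot\theta-p^TRp$. The derivative of $y^TME_GWz$ is at most $-\frac12|E_GWz|^2+\mathrm{poly}\cdot(|\dot\theta|^2+|p|^2)$. Moreover, $E_LWz=-D_L\dot\theta_L$, and connectivity gives $|EWz|^2\ge z^TWz/\mathrm{poly}$. Adding a $1/\mathrm{poly}$ multiple of the cross term to the energy shows that $(z,y,p)$ decays at rate $1/\mathrm{poly}$.

In steady state, a $1/\mathrm{poly}$ fraction of a step at any bus leaves through its lines. Hence $\gamma_c\ge1/\mathrm{poly}$. Numerical integration of the impulse responses over a polynomial horizon, to accuracy $1/\mathrm{poly}$, now gives the required number. ∎

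**Remark 1.** The factor $K$ is a product of two losses. Saturation may let the grid tolerate $\Gamma$ times the input allowed by its linearization. Amplification of the nonlinear terms may make it fail at an input that is $\sqrt\Gamma+\sigma\Gamma$ times smaller than that linear estimate. The construction below realizes both effects.

## V. Construction of Worst-Case Grids

Fix $\sigma$, and let $\Gamma$ exceed a sufficiently large absolute constant. We build grids with loading at most $\sigma$ and loop gain $O(\Gamma)$.

### A. A Chain of Scalar Stages

Choose a rational $\varphi\in[10^{-7}\sigma,\,2\cdot10^{-7}\sigma]$ and put $s^*=\sin\varphi$. Define
$$\Psi(s)=H(s^*+s)-H(s^*)-H'(s^*)s=\sum_{k\ge2}H_ks^k .$$
A *stage* is a map $g_j(s)=\alpha_js+\beta_j\Psi(s)$. Its cost is $\kappa_j=|\alpha_j|+|\beta_j|$. The loop gain of a chain of stages will be governed by
$$\Gamma_0=1,\qquad\Gamma_j=|\alpha_j|\Gamma_{j-1}+\kappa_j.\tag{3}$$
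In particular, a stage with $\alpha_j=0$ erases the gain accumulated before it.

For $0<\rho\le r$, define three gates:
$$\mathsf n_\rho(\xi)=\frac{\Psi(\rho\xi)}{\Psi(\rho)},\qquad
\mathsf h_\rho(\xi)=\tfrac54\big(\mathsf n_\rho(\xi)-\xi\big),\qquad
\mathsf k(\xi)=2\big(\mathsf n_r(\xi)-\xi\big).$$
The series of $H$ gives $\frac38s^*\le H_2\le0.38s^*$, $H_3\ge\frac18$, and $0\le H_k\le\frac7{128}(1-s^*)^{-k-1}$ for $k\ge4$. Thus $\mathsf n_\rho(\xi)=\sum_{k\ge2}\pi_k\xi^k$ is a convex combination of powers, with $\sum_{k\ge4}\pi_k\le0.0005$. For $\rho=r$, also $\pi_2\le0.004$. Consequently,
$$
\begin{gathered}
|\mathsf n_\rho(\xi)|\le\xi^2\quad\text{and}\quad|\mathsf n_r(\xi)-\xi^3|\le0.01\qquad(|\xi|\le1),\\
\mathsf n_\rho(\xi)\ge\xi^2\qquad(1\le\xi\le0.1/\rho),
\end{gathered}\tag{4}
$$
and
$$1\le\frac{\rho}{\Psi(\rho)}\le\frac8{3s^*\rho+\rho^2}.\tag{5}$$

**Lemma 4.** There are stages $g_1,\dots,g_m$ with $m=O(\log\Gamma)$ and $1\le\kappa_j\le\Gamma_j=O(\Gamma)$, and a number $A\in[0.74,0.8]$, such that $F=g_m\circ\dots\circ g_1$ has the following properties.

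(i) On $[-r/2,r]$, every partial composition has modulus at most $r$, and $|F|\le rA$.

(ii) $F\ge0$ on $[0,r]$.

(iii) $F(s^\circ)=rA$ for some $s^\circ\in[0,r/K]$.

*Proof.* A gate $\mathsf g$ acting *from scale $\rho$ to scale $\rho'$* is the stage $s\mapsto\rho'\mathsf g(s/\rho)$, with the gate taken at parameter $\rho$. Choose even $m_1,m_2$ with $(5/4)^{m_1}\in[\Gamma,2\Gamma]$ and $(5/4)^{m_2}\in[K/\Gamma,2K/\Gamma]$. Starting from scale $r$, use:

1. $m_1$ gates $\mathsf h$ at constant scale;
2. $m_2$ gates $\mathsf h$, each multiplying the scale by $4/5$;
3. $m_2$ rounds, each consisting of one gate $\mathsf n$ that multiplies the scale by $5/4$, followed by 32 gates $\mathsf h$ at constant scale;
4. six gates $\mathsf k$ at scale $r$.

*Costs.* Every scale is at least $\frac r4\min\{\Gamma^{-1/2},(\sigma\Gamma)^{-1}\}$. By (5), $1\le\kappa_j=O(\Gamma)$.

In part 1, $|\alpha_j|=5/4$ and $\kappa_j=O(1)$, so $\Gamma_j=O(\Gamma)$. In part 2, $|\alpha_j|=1$, and $\beta_j=\rho/\Psi(\rho)$ grows by a factor of at least $5/4$ per stage. These costs therefore sum to $O(\Gamma)$. Each round of part 3 starts with $\alpha_j=0$ and has bounded length. Part 4 also has bounded length, and $|\alpha_j|\le2$ throughout. Hence $\Gamma_j=O(\Gamma)$ for all $j$.

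*Ranges and signs.* Let $I=[-1/2,1]$. On $I$, the function $\frac54(\xi^k-\xi)$ lies in $[-0.49,15/16]$ for $k=2,3$, and in $[-5/4,15/16]$ for all $k\ge2$. So $\mathsf h_\rho$ maps $I$ into itself. By (4), so does $\mathsf n_\rho$. Moreover, $A:=\max_{[-1,1]}|\mathsf k|\le0.8$. This proves (i).

The gates $\mathsf h$ and $\mathsf k$ weakly reverse signs on $[-1,1]$ and occur in blocks of even length. The gate $\mathsf n$ preserves nonnegativity. This proves (ii).

*Small inputs.* For $0<|\xi|\le1/2$, (4) gives $|\mathsf h_\rho(\xi)|\ge\frac54|\xi|(1-|\xi|)$. Hence
$$\frac1{|\mathsf h_\rho(\xi)|}-8\le\frac45\Big(\frac1{|\xi|}-8\Big).$$
Suppose $a\le1/8$, $k$ is even and $(5/4)^ka\ge1$. By this inequality and continuity, the image of $[0,a]$ under $k$ gates $\mathsf h$ contains $[0,1/9]$.

In normalized variables, the image of $[0,1/K]$ after part 2 thus contains $[0,1/9]$. Each round of part 3 preserves this property, because $\mathsf n_\rho(1/9)\ge10^{-3}$ and $(5/4)^{32}>10^3$.

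Finally, $|\mathsf k(\xi)|\ge2(|\xi|-|\xi|^3-0.01)$. The successive images of $[0,1/9]$ under $\mathsf k$ therefore contain
$$[-0.19,0],\quad[0,0.34],\quad[-0.58,0],\quad[0,0.74],\quad[-0.74,0].$$
In particular, $A\ge0.74$. Since $\pi_k\ge0$, we have $|\mathsf k(\xi)|\le\mathsf k(-|\xi|)$. Also $|\mathsf k(\xi)|<0.7$ for $0.74\le|\xi|\le1$. So $\mathsf k$ takes the value $A$ in $[-0.74,0]$, which proves (iii). ∎

An input of size $r/K$ thus produces the largest output that any input in $[-r/2,r]$ can produce. We will add a small multiple of $Q$ to this output and place a threshold just above $rA$.

Choose a unit fraction $q$ between $(r/K)^3/8$ and $(r/K)^3/4$. Put
$$\eta=q^2,\qquad\vartheta=q^3/4,\qquad\rho_T=rA+2\vartheta\le r .$$
Note that $\eta^2/\vartheta\to0$ as $\Gamma\to\infty$.

Stage $m+1$ is the identity. It is followed by $J_1$ gates $\mathsf n$ at constant scale $\rho_T$, where $J_1$ is the least integer with $(3/2)^{J_1}\ge\vartheta^{-2}$. There are $J=m+1+J_1=O(\log\Gamma)$ stages in all, and $\Gamma_j=O(\Gamma)$ still holds.

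### B. The Grid

Put
$$\Lambda=\lceil\Gamma^{2J+4}/\eta^2\rceil,\qquad L_j=\Lambda^{J+1-j}\quad(-2\le j\le J).$$
Each stage is $O(\Gamma)$-Lipschitz on $[-0.1,0.1]$. Errors of size $O(\Gamma/\Lambda)$ in the input and in each stage therefore accumulate to at most $\eta^2$. We call this the *error budget*. Also, $\log L_{-2}=O(\log^3\Gamma)$.

Let $a_{j,1}$, $a_{j,1/2}$ and $a_G$ be the multiples of $1/\Lambda$ nearest to $\alpha_j-\beta_jH'(s^*)$, $2\beta_j$ and $1/\rho_T$, respectively. Then $\sum_b|a_{j,b}|$ is within constant factors of $\kappa_j$, and
$$\sum_{b\in\{1,1/2\}}a_{j,b}\big[\sin(b\varphi+bx)-\sin b\varphi\big]=g_j(S_\varphi(x))+O(|x|/\Lambda)\qquad(|x|\le0.1).\tag{6}$$

Let $\varepsilon$ be a small unit fraction, chosen below, and put $\tau=\varepsilon^{J+1}$. Given $P$, the grid has the following *terminal* buses.

| Terminal | Rank | Damping | Equilibrium angle |
|---|---|---|---|
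| loads $(j,\pm)$, $0\le j\le J$ | $j$ | $\varepsilon^{2j}/L_j$ | $\pm\varphi L_j$ |
| loads $X_i$, $1\le i\le N$ | $1$ | $\varepsilon^2/L_{-2}$ | $-\varphi L_0$ |
| loads $Y_{C,U}$ | $2$ | $\varepsilon^4/L_{-1}$ | $-\varphi L_0$ |
| generator $G$ | $J+1$ | $\tau^2$ | $-\varphi L_J$ |

The generator has $M=\tau^3$, $T=\tau$, $R=\tau^{-2}$ and $\bar y=1/(100\tau)$. Write $o=(0,-)$. The terminals are joined by the following corridors.

| Ends | Length | Capacity |
|---|---|---|
| *rung:* $(j,+)$ and $(j,-)$ | $2L_j$ | $\varepsilon^j$ |
| *feeders:* $(j-1,\pm\operatorname{sgn}a_{j,b})$ and $(j,\pm)$, for $j\ge1$, $a_{j,b}\ne0$ | $L_{j-1}/b$ | $\lvert a_{j,b}\rvert\varepsilon^j$ |
| $X_i$ and $o$ | $L_{-2}$ | $\varepsilon$ |
| $Y_{C,U}$ and $o$ | $L_{-1}$ | $\varepsilon^2$ |
| $X_i$ and $Y_{C,U}$, for $i\in U$ | $L_{-2}$ | $\varepsilon^2$ |
| $Y_{C,U}$ and $(m+1,\chi_{C,U})$ | $2L_{-1}$ | $4\eta\varepsilon^{m+1}/\nu$ |
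| $(J,+)$ and $G$ | $2L_J$ | $a_G\tau$ |
| $G$ and $(J,-)$ | $1$ | $\tau$ |

Interior buses have damping $d=\varepsilon^{2J+3}$, and their equilibrium angles are interpolated linearly. The loading is at most $2\varphi\le\sigma$. The pattern $c$ equals $r$ at $(0,+)$, equals $\varepsilon r$ at each $X_i$, and vanishes elsewhere. We denote the corresponding disturbances by $u_0$ and $u_i$.

It remains to choose $\varepsilon$. Consider, on $[0,t_1]$, either the nonlinear system with $|u|\le c$ or the linear block with $u=0$ and $|v|\le1$. Let $Z=\max_e\sup_{[0,t_1]}|z_e|$. Let $B$ stand for any bound of the form $\mathrm{const}(\Gamma,\sigma)\,(N+\nu)^{O(1)}$, independent of $\varepsilon$ and $t_1$. Call a quantity *negligible* if it is at most $B\varepsilon(1+Z)$.

Each capacity is within a factor $B$ of $\varepsilon^k$, where $k$ is the larger rank of the two ends. A terminal of rank $k$ therefore has speed at most $B(1+Z)\varepsilon^{-k}$. For $G$, this holds because $\tau y$ is the output of a fixed stable filter in the time $t/\tau$, displayed in (11) below.

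Divide the equation of a terminal of rank $k$ by $\varepsilon^k$. The following are then negligible:

- the contribution of corridors leading to terminals of higher rank;
- $\varepsilon^k$ times the speed of any terminal of lower rank;
- the quantities $Ld\lambda/w$ and $\Theta/\tau$ of Lemma 1.

We choose $\varepsilon$ so that all these negligible terms are at most $(1+Z)/\Lambda$. For fixed $\Gamma$ and $\sigma$, the number $1/\varepsilon$ is polynomial in $N+\nu$, and so is the unary length of the instance.

### C. Input-Output Analysis

Let $\bar\theta_j$ be the mean of $\theta_{j,+}$ and $\theta_{j,-}$. We use the coordinates
$$x_j=\frac{\theta_{j,+}-\theta_{j,-}}{2L_j},\quad
\Delta_j=\frac{\bar\theta_j-\bar\theta_{j-1}}{L_{j-1}},\quad
x_{X}=\frac{\theta_{X}-\theta_o}{L_{-2}},\quad
x_Y=\frac{\theta_Y-\theta_o}{L_{-1}},\quad
z_G=\theta_G-\theta_{J,-}.$$
On a feeder directed from $(j-1,\varsigma)$ to $(j,\pm)$, the mean of $\varphi^*+z$ is exactly
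$$b\big[\varsigma(\varphi+x_{j-1})-\Delta_j\mp(\varphi+x_j)/\Lambda\big].\tag{7}$$
Up to $O(Z/\Lambda)$, the mean of $z$ is $x_X$ from $X$ to $Y$, is $x_Y/2$ from $Y$ to stage $m+1$, and is $x_J$ from $(J,+)$ to $G$. The second estimate uses that each $(j,\pm)$ is within $O(L_0)$ lines of $o$. The equilibrium angle on that corridor is $O(1/\Lambda)$.

Put $s_j=S_\varphi(x_j)$, $\xi_j=s_j/\rho_T$, $\zeta_i=\sin x_{X_i}$, $\omega=\tau y$ and $\tilde p=p/\tau$. A prime denotes differentiation with respect to the *fast time* $t/\tau$. A trajectory is *regular* on $[0,t_1]$ if, throughout that interval, $|z_G|\le2\pi$ and $|z_e|\le1/10$ on every other line.

**Lemma 5.** Let $|u|\le c$, and let the trajectory be regular on $[0,t_1]$. On this interval,
$$\dot x_0=u_0/2-s_0+O(1/\Lambda),\qquad\varepsilon\dot x_{X_i}=u_i/\varepsilon-\zeta_i+O(1/\Lambda),\tag{8}$$
$$s_j=g_j(s_{j-1})+O(\Gamma/\Lambda)\qquad(1\le j\le J,\ j\ne m+1),\tag{9}$$
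$$s_{m+1}=s_m+\eta Q(\zeta)+O(\eta^2),\tag{10}$$
$$z_G'=\omega+O(1/\Lambda),\quad
\omega'=-\omega+\tilde p+\xi_J-\sin z_G+O(1/\Lambda),\quad
\tilde p'=-\tilde p-\omega,\tag{11}$$
and $\xi_J'=O(1/\Lambda)$. At any time when all $|s_j|\le2r$, every line other than that of $z_G$ has $|z_e|<1/100$.

*Proof.* By Lemma 1(i), each corridor carries the flow given by its mean angle, up to a negligible error. The balance equations at $(0,\pm)$, $X_i$ and $G$ then give (8) and (11). The speed bound gives the estimate on $\xi_J'$.

At $Y=Y_{C,U}$ we obtain
$$\varepsilon^2\dot x_Y=-\sin x_Y+\sum_{i\in U}\zeta_i+O(1/\Lambda).$$
The $X_i$ and $o$ have lower rank than $Y$. Lemma 2(i) therefore gives $\sin x_Y=\sum_{i\in U}\zeta_i+O(1/\Lambda)$.

Let $j\ne m+1$. By (7), half the difference and half the sum of the equations at $(j,\pm)$ are
$$
\begin{aligned}
\varepsilon^j\dot x_j&=-s_j+\sum_ba_{j,b}\big[\sin(b\varphi+bx_{j-1})\cos b\Delta_j-\sin b\varphi\big]+O(\Gamma/\Lambda),\\
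\Lambda\varepsilon^j\dot\Delta_j&=-\sum_b|a_{j,b}|\cos(b\varphi+bx_{j-1})\sin b\Delta_j+O(\Gamma/\Lambda).
\end{aligned}\tag{12}
$$
Regularity and (7) give $|\Delta_j|\le1/2$. The last sum thus has the sign of $\Delta_j$ and modulus at least a constant times $|\Delta_j|$. So $\Delta_j=O(\Gamma/\Lambda)$. Now (6) and Lemma 2(i) give (9).

For $j=m+1$, the corridors from the $Y_{C,U}$ also contribute. Since $2\sin(x_Y/2)=H(\sin x_Y)$, they add $\eta Q(\zeta)+O(1/\Lambda)$ to the first equation of (12). They add $O(\eta)$ to the second. Hence $\Delta_{m+1}=O(\eta)$ and $\cos\Delta_{m+1}=1-O(\eta^2)$. Lemma 2(i) gives (10).

Finally, (8) gives $|\zeta_i|\le r+O(1/\Lambda)$. When all $|s_j|\le2r$, every corridor mean other than $z_G$ is therefore at most $4r+O(\eta)$. Lemma 1(i) proves the last claim. ∎

**Lemma 6.** The grid has loop gain at most $C_1\Gamma$, where $C_1\ge1$ is absolute.

*Proof.* Consider the linear block with $u=0$ and $|v|\le1$ on a finite interval. Put $e_Z=\Gamma(1+Z)/\Lambda$. By Lemma 1(iii), the end flows of a corridor equal $\hat z\cos\varphi^*+\hat v$, up to a negligible term and a derivative $\dot\Theta$. Here $|\hat v|\le1$, whatever the length.

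Lemma 2(ii) first shows that $x_0$ and each $x_X$ are $O(1+e_Z)$, and then that each $x_Y$ is too. Taking differences and sums as in (12), and using the derivative of (6) at zero, gives
$$
\begin{aligned}
\varepsilon^j\dot x_j&=-(x_j-\alpha_jx_{j-1})\cos\varphi+O(\kappa_j+e_Z)+\varepsilon^j\dot\Theta_j,\\
\Lambda\varepsilon^j\dot\Delta_j&=-\Big(\sum_b|a_{j,b}|\,b\cos b\varphi\Big)\Delta_j+O(\kappa_j+e_Z)+\varepsilon^j\dot{\tilde\Theta}_j .
\end{aligned}
$$
The functions $\Theta_j$ and $\tilde\Theta_j$ are negligible and vanish initially. These equations also hold for $j=m+1$, because the corridors from the $Y_{C,U}$ have total capacity $28\eta\varepsilon^{m+1}$.

The coefficient of $\Delta_j$ is at least a constant times $\kappa_j$ in modulus. Lemma 2(ii) thus gives $\Delta_j=O(1+e_Z)$ and
$$\sup|x_j|\le|\alpha_j|\sup|x_{j-1}|+O\big(\kappa_j(1+e_Z)\big).$$
By (3), $x_j=O(\Gamma(1+e_Z))$ for all $j$.

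In fast time, $(z_G,\omega,\tilde p)$ obeys the linearization of (11). Its characteristic polynomial $\lambda^3+2\lambda^2+3\lambda+1$ is Hurwitz. Its input is $O(\Gamma(1+e_Z))$ plus the derivative of a negligible function, which is removed by subtracting that function from $\omega$. So $z_G$ and $\omega$ are also $O(\Gamma(1+e_Z))$.

All corridor means are now bounded, and Lemma 1(ii) gives
$$Z\le O(\Gamma)+O(\Gamma^2/\Lambda)(1+Z)+O(\log^3\Gamma).$$
Hence $Z=O(\Gamma)$ and $|y|/\bar y=100|\omega|=O(\Gamma)$, independently of the interval. The two matrix norms in Definition 1 are the suprema of these quantities over all $|v|\le1$. ∎

**Remark 2.** It matters that each pair $(j,\pm)$ is free to follow the mean angle of the preceding pair. This is why (3) multiplies by $|\alpha_j|$ and not by the much larger $\kappa_j$.

## VI. Limits on the Computation of the Disturbance Bound

**Lemma 7.** If $\|P\|\le q/8$, then every disturbance with $|u|\le c$ keeps $|z|\le1/100$ and $|y|\le\bar y$.

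*Proof.* Work on an interval $[0,t_1]$ of regularity. By (8), $|s_0|\le r/2+O(1/\Lambda)$ and $|\zeta_i|\le r+O(1/\Lambda)$. Lemma 4(i), (9) and the error budget give $|s_j|\le r+\eta^2$ for $j\le m$, and $|s_m|\le rA+\eta^2$. By Lemma 3 and (10),
$$|s_{m+1}|\le rA+\vartheta/2+O(\eta^2)\le\rho_T-\vartheta .$$
Thus $|\xi_{m+1}|\le1-\vartheta$. By (4) and the error budget, all later stages have $|s_j|\le2r$, and
$$|\xi_J|\le(1-\vartheta)^{2^{J_1}}+O(\eta^2)=O(\eta).$$

System (11) is therefore an $O(\eta)$ perturbation of a fixed system whose origin is exponentially stable. Solutions starting at such an equilibrium stay within a constant multiple of any sufficiently small perturbation bound [14, Lemma 9.2]. Hence $z_G$ and $\omega$ are $O(\eta)$, and both are below $1/100$ in modulus. Lemma 5 gives the same bound on all other lines.

The trajectory never reaches the boundary of the regular region, so these bounds hold for all time. ∎

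**Lemma 8.** If $\|P\|\ge1/2$, then some step disturbance with $|u|\le2c/K$ drives $|z_G|$ to $2\pi$ and violates the frequency limit.

*Proof.* Choose $\zeta^\circ\in\{\pm1\}^N$ with $P(\zeta^\circ)\ge1/2$. Apply $u_0=2s^\circ$ and $u_i=\varepsilon r\zeta_i^\circ/K$. Let $t_1$ be the supremum of the times up to which the trajectory is regular and $\xi_J\le2$.

*The corridors stay within their bounds.* Up to $t_1$, (8) keeps $s_0$ within $O(1/\Lambda)$ of $[0,s^\circ]$. Lemma 4 gives $|s_j|\le2r$ for $j\le m$, and $s_m\ge-\eta^2$. By (10), $\xi_{m+1}\ge-1/2$. Since $\mathsf n_{\rho_T}(\xi)\ge-1/4$ for $\xi\ge-1/2$, we get
$$\xi_j\ge-1/2\qquad(m<j\le J).\tag{13}$$
For $m<j<J$, (4) and (9) also give
$$\xi_j\ge1+\vartheta\quad\Longrightarrow\quad\xi_{j+1}\ge\xi_j^2-O(\Gamma/\Lambda)\ge\xi_j^{3/2}.\tag{14}$$
So $\xi_J\le2$ forces $\xi_j\le2$ for all $j>m$. Thus all $|s_j|\le2r$. By Lemma 5, every line except that of $z_G$ stays below $1/100$.

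*The time $t_1$ is finite.* Otherwise, (8) eventually brings $s_0$ and $\zeta$ within $O(1/\Lambda)$ of $s^\circ$ and $r\zeta^\circ/K$. Lemma 3, Lemma 4(iii) and (10) then give
$$s_{m+1}\ge rA+\eta q-O(\eta^2)\ge\rho_T+\vartheta .$$
By (14), $\xi_J\ge(1+\vartheta)^{1/\vartheta^2}>2$, a contradiction.

*The generator slips.* At $t_1$, either $|z_G|=2\pi$ or $\xi_J=2$. Suppose the latter. Since $\xi_J'=O(1/\Lambda)$, we have $\xi_J\ge3/2$ during a preceding fast-time interval of length at least a constant times $\Lambda$. On that interval, (11) gives
$$(\omega+\tilde p+2z_G)'=\xi_J-\sin z_G+O(1/\Lambda)\ge0.4 .$$
But $|z_G|\le2\pi$, and $(\omega,\tilde p)$ is the state of a fixed stable filter with input $O(1)$. The differentiated quantity is therefore $O(1)$, a contradiction. Hence $|z_G(t_1)|=2\pi$.

*The frequency limit fails.* Suppose $|\omega|\le0.01$ on $[0,t_1]$. Then $|\tilde p|\le0.01$ and $|z_G'|\le0.02$. On its way to $\pm2\pi$, the angle $z_G$ passes a point where $\sin z_G=-1$. During the preceding unit of fast time, $\sin z_G\le-0.99$. By (11) and (13), $\omega'\ge0.4$ throughout that unit. This contradicts $|\omega|\le0.01$. ∎

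In the next two theorems, $C_0$ and $c_0$ are positive absolute constants.

**Theorem 2.** Fix $\Gamma\ge C_0$ and $0\le\sigma<\pi/2$. For instances in $\mathcal P(\Gamma,\sigma)$ with one generator, it is NP-hard to distinguish the following cases.

(a) Every disturbance with $|u|\le c$ keeps $|z|\le1/100$ and $|y|\le\bar y$.

(b) Some step with $|u|\le c/(c_0K)$ violates the frequency limit and moves a line angle by $2\pi$.

Consequently, unless P = NP, no polynomial-time algorithm has a ratio smaller than $c_0K$ on $\mathcal P(\Gamma,\sigma)$.

*Proof.* Carry out Section V with $\Gamma/C_1$ in place of $\Gamma$. Put $K'=K(\Gamma/C_1,\sigma)\ge K/C_1^2$. By Lemma 6, the resulting grid belongs to $\mathcal P(\Gamma,\sigma)$.

The numbers $\varphi,q,\Lambda,a_{j,b},a_G$ are finitely many rationals that do not depend on $P$. The grid can therefore be written down in polynomial time. Apply Håstad's theorem with $\epsilon_0=q/8$. Lemmas 7 and 8 turn its two cases into (a) and (b), provided $c_0\le1/(2C_1^2)$.

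An algorithm with ratio smaller than $c_0K$ outputs more than $1/(c_0K)$ in case (a). It outputs at most $1/(c_0K)$ in case (b), so it distinguishes the two. ∎

**Remark 3.** Case (b) violates both kinds of constraint. The hardness therefore persists if either the angle limit or the frequency limit is removed from the definition of $\mu^*$. The proof of Theorem 1 does use the angle limit.

**Theorem 3.** For every $\Gamma\ge C_0$ and $0\le\sigma<\pi/2$, some instance in $\mathcal P(\Gamma,\sigma)$ has $\mu^*\ge1$, while every convex certificate for it has value at most $1/(c_0K)$. In particular,
$$c_0K\le\sup_{\mathcal P(\Gamma,\sigma)}\frac{\mu^*}{\mu_{\rm sg}}\le36K .$$

*Proof.* Use the grid of the preceding proof with $P=0$, obtained by listing one triple with both signs. Lemma 7 gives $\mu^*\ge1$ and shows that all trajectories with $|u|\le c$ are regular.

The step $u_0=2s^\circ$, $u_i=0$ satisfies $|u|\le2c/K'$. By Lemmas 4(iii) and 5, it eventually gives $s_m\ge rA-\eta^2$. Some line of rung $m$ then has $|z_e|\ge r/2$.

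Let $\mathcal C$ be a convex certificate, and let $(\mu,\bar z)\in\mathcal C$ with $\mu>2/K'$. Put $\lambda=2/(K'\mu)$. Combine $(\mu,\bar z)$, with weight $\lambda$, with points of $\mathcal C$ that tend to the origin. The resulting points of $\mathcal C$ have first coordinate at least $2/K'$, and their angle bounds tend to $\lambda\bar z$. They must cover the step above, so $r/2\le2\pi\lambda$. Hence $\mu\le8\pi/(rK')$.

Taking $c_0=r/(8\pi C_1^2)$ proves the first claim. The last display follows from Theorem 1, since (2) is a convex certificate. ∎

## VII. Conclusion

For lossless grids with loading at most $\sigma$ and loop gain at most $\Gamma\ge C_0$, the worst-case conservatism of the small-gain certificate is $\Theta(\Gamma^{3/2}+\sigma\Gamma^2)$. The same expression is the best ratio attainable by a convex certificate and, unless P = NP, by any polynomial-time algorithm. A polynomial-time refinement based on multipliers, Lyapunov functions or reachable sets can therefore improve this guarantee by at most a constant factor, unless P = NP.

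These are worst-case statements. We have not optimized $C_0$ or $c_0$, and our grids use long corridors and widely separated capacities and time scales. Other methods may be far more accurate on particular networks. A better general guarantee would have to use structure beyond loop gain and loading. Grids with comparable lines, or with a bounded number of disturbed buses, are natural cases to study next.
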